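# Potential function minimizers of polytopal congestion games without integer decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleer and Schäfer showed that if the aggregation polytope of a congestion game is box-totally dual integral (box-TDI) and has the integer decomposition property (IDP), then the load profile of a minimizer of Rosenthal's potential can be computed efficiently, and the price of stability is at most the non-atomic bound $\rho(\mathcal D)$ for the class $\mathcal D$ of cost functions. We extend this theorem in two ways.

(i) We keep the exact bound $\rho(\mathcal D)$ while assuming box-TDI only for the dominant of the aggregation polytope, and the IDP only for the players who have no outside option. If all players have one, no decomposition hypothesis remains, and we compute the strategies of a potential minimizer in polynomial time, given linear optimization oracles.

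(ii) For polynomial costs of fixed degree we drop both hypotheses, at the expense of an error term. If every player type has at least $\nu$ players and $q/\nu$ is sufficiently small, the price of stability is at most $\rho(\mathcal D)+O(\sqrt{q/\nu})$. Here $q$ is a parameter of the strategy polytopes that can be independent of the number of resources. For example, $q\le 2r$ in symmetric games on the common bases of two arbitrary matroids of rank $r$.

A three-player example shows that box-TDI alone does not imply the exact bound.

## 1 Introduction

### 1.1 Motivation and background

In a congestion game, each player selects a set of resources and pays for each of them a cost that depends on its number of users. Rosenthal [22] showed that the pure Nash equilibria are the local minima of a potential function. Finding one is PLS-complete in general [12]. Even the best equilibrium can be inefficient. The worst-case *price of stability* is $1+1/\sqrt3\approx1.577$ for affine costs [4, 8], and it grows like $d+1$ for polynomials of degree $d$ [7].

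Combinatorial structure helps with both problems. In symmetric network games, a global potential minimizer can be found by a flow computation [12]. Fotakis [15] proved that its social cost is within a factor $\rho(\mathcal D)$ of optimal, where $\rho(\mathcal D)$ is the price of anarchy bound for non-atomic games with costs in $\mathcal D$ [10]. This factor is $4/3$ for affine costs and $\Theta(d/\log d)$ for degree $d$. Del Pia et al. [11] extended the algorithm to symmetric totally unimodular games.

Kleer and Schäfer [20] unified these results. They consider the *aggregation polytope* $P_N$, the sum of the players' strategy polytopes, and obtain both conclusions whenever $P_N$ is box-TDI and has the IDP. They point to the IDP as the apparent limit of their method. It has to be verified separately for each class of games, and it fails for some matroid intersection games. Moreover, their general algorithm returns only the resource loads. To recover strategies they need a further assumption or a problem-specific routine.

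### 1.2 Our contributions

We ask how much of this theorem holds without the IDP. Group the players into *types* with a common strategy set. An *outside option* of a type is a strategy that shares no resource with any other strategy in the game, such as staying at home instead of travelling. We assume a linear optimization oracle for each strategy polytope.

1. **Exact bound (Theorems 3.1 and 4.1).** Suppose that the dominant $P_N+\mathbb R^E_{\ge0}$ is box-TDI and that the types in a set $J$ have outside options. If the aggregation polytope of the *remaining* players has the IDP, then the price of stability is at most $\rho(\mathcal D)$, for every class $\mathcal D$. In polynomial time we compute the loads of a potential minimizer, together with the strategies of all players whose type is in $J$.

2. **Arbitrary games (Theorems 3.2 and 4.2).** We define the *depth* of a 0/1-polytope, which counts the constraints other than variable bounds that can successively become tight. Let $q$ be the sum of the depths over all types, and let each type have at least $\nu$ players. If $\mathcal D$ consists of polynomials of degree at most $d$ with non-negative coefficients, then the price of stability is at most
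$$\Big(\rho(\mathcal D)^{-1}-\sqrt{2^{d+3}d(d+1)\,q/\nu}\Big)^{-1},$$
provided that the expression in parentheses is positive. Neither box-TDI nor the IDP is assumed. An approximate equilibrium with this guarantee can be computed in polynomial time.

3. **Limits (Proposition 4.1).** There are box-TDI games with affine costs whose price of stability is arbitrarily close to $10/7>4/3$. So the IDP cannot simply be deleted from the theorem of [20].

### 1.3 Significance and implications of our results

With $J=\emptyset$, result (1) recovers the bound and the polynomial-time load computation of [20]. If $J$ contains all types, box-TDI is the only polyhedral property left to check, and one algorithm outputs an exact equilibrium for all such games.

Result (2) applies to games outside the framework of [20]. These include games on common bases of arbitrary matroid pairs, on perfect matchings of non-bipartite graphs, and on paths in acyclic multi-commodity networks (Section 5). Once $\nu$ is large compared with $q$, it improves the general bound from about $d+1$ to $\Theta(d/\log d)$, and from $1.577$ to nearly $4/3$ for affine costs. The constant in the error term is large, and we have not optimized it.

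### 1.4 Further comparison with related work

Atomic games are known to approach non-atomic ones when the influence of each player vanishes [9, 14, 25]. Result (2) does not require this. The number of resources may grow with the number of players, and all loads may stay bounded.

The Shapley–Folkman lemma (see [2]) rounds a fractional profile while giving up as many players as there are resources. Theorem 3.2 gives up at most $2q$ players per type. Its counting argument is in the style of iterative rounding [21]. Partitioning into common bases exactly is hard in the oracle model [3]. Recent coloring algorithms [1] concern common independent sets rather than bases.

Result (1) relies on the characterization of box-TDI polyhedra by Chervet et al. [5]. They also observe that box-TDI does not imply the IDP, and ask under which additional conditions it does. Subtracting a generator until a smaller face is reached is the classical Carathéodory procedure; see [18] for integer versions. What we add is that an outside option makes the step length integral. For binary clutters, a related link between box-integrality and packing is visible in the excluded minors of [17]. Separable convex minimization over box-TDI polyhedra is studied in [16, 20], and our efficiency argument adapts that of [10, 15].

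## 2 Preliminaries

### 2.1 Polyhedra and box-total dual integrality

All faces are non-empty. For a face $F$, let $\operatorname{lin}(F)$ be the linear space parallel to its affine hull. A system $Ax\le b$ is *box-TDI* if it is totally dual integral after adding arbitrary rational bounds on the variables. A polyhedron is box-TDI if it has such a description. We use the following known facts.

**Proposition 2.1.** *Let $P$ be a rational polyhedron.*

1. *$P$ is box-TDI if and only if, for every face $F$, the space $\operatorname{lin}(F)$ is the kernel of a totally unimodular (TU) matrix* [5].
2. *If $P$ is box-TDI and integral, then its intersection with every integral box is integral* [5].
3. *If $P$ is box-TDI, then so is its dominant $P+\mathbb R^E_{\geq 0}$* [23, Section 22.5].

A *circuit* of a linear space is a non-zero vector of inclusionwise minimal support. Any vector of the space whose support lies in that of a circuit is a multiple of the circuit. For every non-zero vector $v$ of the space there is a circuit $a$ with $a_ev_e>0$ whenever $a_e\neq0$. By Cramer's rule, the circuits of the kernel of a TU matrix are multiples of $\{0,\pm1\}$-vectors.

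### 2.2 Optimization over polyhedra

For rational polyhedra of polynomial facet or vertex complexity, linear optimization and separation are polynomially equivalent. Either one allows us to compute optimal vertices and affine hulls [19, Chapter 6]. We can therefore optimize over sums, products and intersections of such polyhedra. We can also find the smallest face of a polyhedron $P$ containing a point $x$, since this face has the same affine hull as $P\cap(2x-P)$.

### 2.3 Polytopal congestion games and Rosenthal's potential

A game $\Gamma$ has a set $E$ of $m$ resources and $n$ players, partitioned into types $1,\dots,k$. Type $j$ has $n_j\ge1$ players with a common strategy set $\mathcal S_j\subseteq 2^E$. We identify sets with their incidence vectors, and put
$$P_j=\operatorname{conv}(\mathcal S_j),\qquad P_N=\sum_j n_jP_j,\qquad \nu=\min_j n_j .$$
The aggregation polytope of a set of players has the *IDP* if each of its integral points is a sum of strategies, one for each of these players.

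Each resource $e$ has a non-decreasing cost function $c_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. A strategy profile $s$ has load profile $f=\sum_i s_i$. Player $i$ pays $C_i(s)=\sum_{e\in s_i}c_e(f_e)$, and the social cost is $C(s)=\sum_e f_ec_e(f_e)$. For $y\in\mathbb R^E_{\ge0}$ define
$$\Phi(y)=\sum_{e\in E}\int_0^{y_e}c_e(\lceil u\rceil)\,du,\qquad \Phi^*=\min_{y\in P_N}\Phi(y).$$
The function $\Phi$ is convex and non-decreasing, and it is affine on every box $[\lfloor y\rfloor,\lceil y\rceil]$. Minimizing it over a polytope in $[0,n]^E$ is a linear program.

At a load profile $f$, the value $\Phi(s):=\Phi(f)$ is Rosenthal's potential. A unilateral deviation changes it by the change in the deviating player's cost, so its minimizers are pure Nash equilibria. Clearly $\Phi^*\le\Phi(s)\le C(s)$.

*Polynomial time* means polynomial in $n$, $m$ and the encoding length of the rational numbers $c_e(1),\dots,c_e(n)$, given a linear optimization oracle for each $P_j$.

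### 2.4 Inefficiency of equilibria

Let $\mathrm{OPT}$ be the minimum social cost. The price of stability $\mathrm{POS}(\Gamma)$ is the least social cost of a pure Nash equilibrium, divided by $\mathrm{OPT}$. Following [10], let
$$\beta(\mathcal D)=\sup_{c\in\mathcal D}\ \sup_{x\ge y>0}\frac{y\,(c(x)-c(y))}{x\,c(x)},\qquad \rho(\mathcal D)=\frac1{1-\beta(\mathcal D)},$$
where $0/0=0$. For affine costs, $\beta=1/4$.

For an integer $d\ge1$, let $\mathcal D_d$ be the class of cost functions with $c(\mu x)\ge\mu^dc(x)$ for all $\mu\in[0,1]$ and $x\geq 0$. It contains all polynomials of degree at most $d$ with non-negative coefficients. For $c\in\mathcal D_d$ and integers $x\ge1$,
$$c(2x)\le2^dc(x),\qquad \sum_{i=1}^xc(i)\ge c(x)\sum_{i=1}^x(i/x)^d\ge\frac{x\,c(x)}{d+1}.\tag{2.1}$$

### 2.5 Two notions: outside options and depth

**Definition 2.1.** Type $j$ has an *outside option* $O_j\in\mathcal S_j$ if $\emptyset\notin\mathcal S_j$ and the resources of $O_j$ occur in no other strategy of type $j$ and in no strategy of another type.

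For a face $F$ of a 0/1-polytope $P$, let $E(F)$ be the set of coordinates that are not constant on $F$. Every other coordinate is identically $0$ or identically $1$ on $F$. Put $\operatorname{ex}(F)=|E(F)|-\dim F\geq 0$. A *chain* is a sequence $P=F_0\supset F_1\supset\cdots$ in which each face is a facet of the previous one. A step of a chain is *silent* if $E(F_i)=E(F_{i-1})$.

**Definition 2.2.** The *depth* of $P$ is $\operatorname{ex}(P)$ plus the maximum number of silent steps in a chain. We write $q_j$ for the depth of $P_j$ and put $q=\sum_jq_j$.

The depth is at most $m$. A silent step raises $\operatorname{ex}$ by one, and no other step raises it. Hence
$$\operatorname{ex}(F)\le q_j\quad\text{for every face $F$ of $P_j$.}\tag{2.2}$$

## 3 Minimizing Rosenthal's potential

### 3.1 Games with outside options

Let $J$ be a possibly empty set of types that have outside options. Put
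$$P_0=\sum_{j\notin J}n_jP_j,\qquad Q=P_N+\mathbb R^E_{\ge0}.$$
If $J$ contains all types, then $P_0=\{0\}$.

**Theorem 3.1.** *Suppose that $Q$ is box-TDI. Then one can compute in polynomial time an integral point $y^0\in P_0$, and a strategy for each player with type in $J$, such that the sum $y$ of $y^0$ and these strategies satisfies $\Phi(y)=\Phi^*$.*

Call the vectors $A-O_j$ with $j\in J$ and $A\in\mathcal S_j\setminus\{O_j\}$ *moves*. Let $K$ be the cone generated by the moves and the unit vectors, and let $R=P_0+K$. Fix a resource $o_j\in O_j$ for each $j\in J$.

The cone $K$ is pointed. Indeed, a weight vector that is tiny and positive on the outside options, and $1$ elsewhere, is positive on all its generators. The vertices of $R$ are therefore vertices of $P_0$, so every face of $R$ contains an integral point.

A linear function $h$ is bounded below on $R$ if and only if $h\ge0$ and, for each $j\in J$, the strategy $O_j$ minimizes $h$ over $\mathcal S_j$. Thus the oracles let us optimize over $R$.

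**Lemma 3.1.** *If $Q$ is box-TDI, then so is $R$.*

*Proof.* Let $H$ be the face of $R$ on which $h$ is minimal. Let $F_0$ and $F_j$ be the corresponding faces of $P_0$ and $P_j$, and let $Z$ be the cone generated by the unit vectors with $h_e=0$. Then $O_j\in F_j$ for $j\in J$, and
$$H=F_0+\sum_{j\in J}\operatorname{cone}(F_j-O_j)+Z.$$
The face of $Q$ minimizing $h$ is $F_0+\sum_{j\in J}n_jF_j+Z$. The two faces are parallel to the same linear space, so Proposition 2.1(1) applies. ∎

The next lemma is the key step.

**Lemma 3.2.** *Suppose that $R$ is box-TDI. Let $w\in R$ be integral and minimize some strictly positive vector $p$ over $R$. Let $H$ be the smallest face of $R$ containing $w$, and let $v=A-O_j$ be a move in the recession cone of $H$. Then*
$$\lambda=\max\{\lambda'\ge0: w-\lambda'v\in H\}$$
*is an integer, and $w-\lambda v$ lies in a proper face of $H$.*

*Proof.* Since $p>0$, every point of $H$ is a point of $P_0$ plus a non-negative combination of moves. Hence every point of $H$ has equal, non-positive coordinates on $O_j$. As $v_{o_j}=-1$, the maximum $\lambda$ exists.

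We claim that $v$ is a circuit of $\operatorname{lin}(H)$. This space is the kernel of a TU matrix, so it has a $\{0,\pm1\}$-circuit $a$ with $a_ev_e>0$ whenever $a_e\ne0$. We have $p^\top a=0$ and $p>0$, so $a$ has a negative entry. This entry belongs to $O_j$. Vectors of $\operatorname{lin}(H)$ are constant on $O_j$, so $a=A'-O_j$ for some $A'\subseteq A$. Now $p^\top a=p^\top v=0$ gives $p^\top A'=p^\top A$. Therefore $A'=A$ and $a=v$, which proves the claim.

Let $H'$ be the smallest face containing $w-\lambda v$. By the maximality of $\lambda$, we have $v\notin\operatorname{lin}(H')$. In particular, $H'$ is a proper face of $H$. Write its affine hull as $\{x:Mx=b\}$ with $M$ totally unimodular. The vector $b$ is integral because $H'$ contains an integral point.

The columns of $M$ indexed by the support of $v$ are linearly independent. Otherwise $\operatorname{lin}(H')\subseteq\operatorname{lin}(H)$ would contain a non-zero vector supported there. By the claim this vector would be a multiple of $v$, contradicting $v\notin\operatorname{lin}(H')$.

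These columns thus contain a square submatrix of full column size with determinant $\pm1$. Since $M(\lambda v)=Mw-b$ is integral, so is $\lambda v$. As $v_{o_j}=-1$, the number $\lambda$ is an integer. ∎

*Proof (Theorem 3.1).* We first find the load profile. Compute a minimizer $\bar y$ of $\Phi$ over $Q\cap[0,n]^E$. By monotonicity, $\Phi(\bar y)=\Phi^*$. Next compute a vertex $y'$ of $Q\cap[\lfloor\bar y\rfloor,\lceil\bar y\rceil]$ minimizing $\Phi$, which is affine on this box. Finally compute a vertex $y$ of $Q\cap[0,y']$ minimizing the sum of the coordinates. By Proposition 2.1(2), $y'$ and $y$ are integral. Also $\Phi(y)\le\Phi^*$.

By linear programming duality, applied to the constraints $y\le y'$, the point $y$ minimizes $p=\mathbf 1+\mu$ over $Q$ for some $\mu\ge0$. As $p>0$, we can write $y=\tilde y^0+\sum_{j\in J}\tilde y^j$, where $\tilde y^0$ minimizes $p$ over $P_0$ and $\tilde y^j$ minimizes $p$ over $n_jP_j$. In particular, $y\in P_N$ and $\Phi(y)=\Phi^*$.

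If $O_j$ is not a $p$-minimal strategy of type $j\in J$, scale $p$ down on $O_j$ until it ties with the minimum. This keeps $p$ strictly positive, since strategies of type $j$ are non-empty. It changes the weight of no other strategy. Afterwards, every move has non-negative weight, and each $\tilde y^j-n_jO_j$ is a non-negative combination of moves of weight zero. Hence the integral point
$$w=y-\sum_{j\in J}n_jO_j$$
lies in $R$ and minimizes $p$ over $R$.

Let $H$ be the smallest face of $R$ containing $w$. Its recession cone $K\cap\operatorname{lin}(H)$ is a face of $K$ orthogonal to $p$, so it is generated by moves. If it is not $\{0\}$, we find such a move $v$ as a vertex of its intersection with the hyperplane $\sum_{j\in J}x_{o_j}=-1$. By Lemmas 3.1 and 3.2, we can replace $w$ by the integral point $w-\lambda v$. This point still minimizes $p$ and lies in a face of smaller dimension.

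After at most $m$ rounds, $H$ is bounded. The current point $y^0$ is then an integral point of $P_0$, and
$$y=y^0+\sum_{j\in J}n_jO_j+\sum_\ell\lambda_\ell\,(A_\ell-O_{j_\ell}),\qquad\lambda_\ell\in\mathbb Z_{\ge0}.$$
Coordinate $o_j$ of this identity gives $\sum_{\ell:j_\ell=j}\lambda_\ell=n_j-y_{o_j}\le n_j$. Assign $A_\ell$ to $\lambda_\ell$ players of type $j_\ell$, and assign $O_j$ to the other players of type $j$. All steps take polynomial time by Section 2.2. ∎

**Remark 3.1.** The outside options need not be present in the game. It suffices that $Q$ is box-TDI after they are added on new resources. In that case, run the proof within the face on which the new resources have load zero. The resulting profile does not use them.

### 3.2 Arbitrary polytopal games

Without structural assumptions, we can still reach the value $\Phi^*$ by leaving out a few players.

**Theorem 3.2.** *In every polytopal congestion game, one can assign strategies in polynomial time to all but at most $q+q_j\le2q$ players of each type $j$, so that the resulting load $z$ satisfies $\Phi(z)\le\Phi^*$.*

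The algorithm maintains the load $z$ of the assigned players. For each type $j$ it also keeps the number $t_j$ of unprocessed players and a face $F_j$ of $P_j$. Type $j$ is *active* if $t_j>0$. We use the program
$$\min\Big\{\Phi\Big(z+\sum_{j\text{ active}}t_jx^j\Big)\ :\ x^j\in F_j\text{ for all active }j\Big\}.\tag{3.1}$$

**Algorithm 1.** Start with $z=0$, $t_j=n_j$ and $F_j=P_j$. While some type is active, do the following.

1. Solve (3.1), and let $\bar y$ be the total load of the solution. Add the constraint that the total load lies in $[\lfloor\bar y\rfloor,\lceil\bar y\rceil]$, which makes the objective affine. Compute an optimal vertex $(x^j)$ of this program. Replace each active $F_j$ by its smallest face containing $x^j$.
2. Choose an active type $j$. Put $t=t_j$, $y=tx^j$, and
$$U_0=\{e:0<y_e<1\},\qquad U_1=\{e:t-1<y_e<t\}.$$
Find a vertex $A$ of $F_j$ that is $0$ on $U_0$ and $1$ on $U_1$. If there is none, discard all $t$ players, set $t_j=0$, and start the next iteration.
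3. If $y-A\in(t-1)F_j$, assign $A$ to one player, add $A$ to $z$, decrease $t_j$ by one, and start the next iteration.
4. Otherwise, let $\lambda$ be the largest number in $[0,1]$ with $y-\lambda A\in(t-\lambda)F_j$, and put $x'=(y-\lambda A)/(t-\lambda)$. Replace $F_j$ by its smallest face containing $x'$. Discard one player and decrease $t_j$ by one.

**Lemma 3.3.** *After Step 1, each vector $t_jx^j$ has at most $q$ non-integral coordinates. Consequently, Step 2 finds a vertex whenever $t>q$.*

*Proof.* All sums over $j$ range over active types. Let $\deg(e)$ be the number of types with $e\in E(F_j)$. Let $I$ be the set of resources with $\deg(e)\ge1$ and integral total load.

The point $(x^j)$ is a vertex, and it lies in the relative interior of $\prod_jF_j$. Only resources in $I$ can give tight box constraints that are non-constant on this product. Hence $\sum_j\dim F_j\le|I|$. By (2.2),
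$$\sum_{e\in I}(\deg(e)-1)+\sum_{e\notin I}\deg(e)=\sum_j|E(F_j)|-|I|\le\sum_j\operatorname{ex}(F_j)\le q.$$
All terms on the left are non-negative. Suppose that $t_jx^j_e$ is non-integral, so that $e\in E(F_j)$. If $e\notin I$, then $e$ contributes at least one to the left side. If $e\in I$, then a second type has a non-integral entry at $e$. So $\deg(e)\ge2$, and again $e$ contributes at least one. This proves the first statement.

Now consider the function $\sum_{e\in U_0}x_e+\sum_{e\in U_1}(1-x_e)$. At $x^j$, each non-integral coordinate of $y$ contributes at most $1/t$, and the other coordinates contribute nothing. If $t>q$, the value at $x^j$ is below one. The function takes non-negative integer values at the vertices of $F_j$, so it vanishes at one of them. ∎

**Lemma 3.4.** *Step 4 replaces $F_j$ by a proper face $F_j'$ with $E(F_j')=E(F_j)$. Moreover, $(t-1)x'\le y$.*

*Proof.* Since Step 3 did not apply, $\lambda<1$. We have
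$$x'=x^j+\frac{\lambda}{t-\lambda}(x^j-A).$$
By the maximality of $\lambda$, this point is not in the relative interior of $F_j$. So $F_j'$ is a proper face.

Let $e\in E(F_j)$. Then $0<y_e<t$, because $x^j$ is in the relative interior of $F_j$. The choice of $A$ gives $0\le y_e-A_e\le t-1$. Therefore
$$0<(1-\lambda)y_e+\lambda(y_e-A_e)<t-\lambda,$$
that is, $0<x'_e<1$. It follows that $e\in E(F_j')$. Finally, $(t-1)x'\le(t-\lambda)x'=y-\lambda A\le y$. ∎

*Proof (Theorem 3.2).* Initially, (3.1) has value $\Phi^*$. This value never increases:

- In Step 1, an optimal solution remains feasible.
- In Step 2, load is only removed.
- In Step 3, the remaining players of type $j$ can carry $y-A$, which leaves the total load unchanged.
- In Step 4, they can carry $(t-1)x'\le y$.

Thus $\Phi(z)\le\Phi^*$ at termination.

By Lemma 3.3, Step 2 discards at most $q$ players of type $j$, and it does so at most once. The successive faces $F_j$ can be refined to a chain of $P_j$. By Lemma 3.4, each execution of Step 4 for type $j$ accounts for a different silent step of this chain. So Step 4 discards at most $q_j$ players of type $j$.

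There are at most $n$ iterations. Each face is stored through its affine hull, which is spanned by 0/1-vectors, so encoding lengths do not accumulate. The vertex in Step 2 is found by minimizing the affine function from the proof of Lemma 3.3. All other operations are covered by Section 2.2. ∎

We now add the discarded players back.

**Corollary 3.1.** *Suppose that the cost functions lie in $\mathcal D_d$ and that $\nu\ge4q$. Put $\eta=2^{d+2}(d+1)q/\nu$. Then a strategy profile $s^\circ$ with $\Phi(s^\circ)\le(1+\eta)\Phi^*$ can be computed in polynomial time.*

*Proof.* Suppose that Theorem 3.2 discards $\delta_j\le2q\le n_j/2$ players of type $j$. Let them copy, one to one, the strategies of the $\delta_j$ assigned players of that type who pay least under the load $z$. The copied players pay at most a fraction $\delta_j/(n_j-\delta_j)\le4q/\nu$ of the total cost of their type. The added load $z'$ satisfies $z'\le z$. By (2.1),
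$$\Phi(z+z')-\Phi(z)\le\sum_ez'_ec_e(2z_e)\le2^d\,\frac{4q}{\nu}\sum_ez_ec_e(z_e)\le\eta\,\Phi(z).$$
Since $\Phi(z)\le\Phi^*$, the claim follows. ∎

**Remark 3.2.** Theorem 3.2 is optimal up to a constant factor. Take $2r$ disjoint triangles. Let the nodes be the resources and the edges be the strategies of $3r$ symmetric players. Let $c_e(1)=0$ and $c_e(x)=1$ for $x\geq2$. Weight $1/2$ on every edge shows that $\Phi^*=0$. Only $2r$ players can be placed with potential zero, so $r$ players must be discarded, while $q\le m=6r$.

## 4 Price of stability

The following two theorems are our main results.

**Theorem 4.1.** *Let $\Gamma$ have cost functions in $\mathcal D$, and let $J$ be a set of types with outside options. Suppose that $P_N+\mathbb R^E_{\ge0}$ is box-TDI and that $P_0=\sum_{j\notin J}n_jP_j$ has the IDP. Then $\mathrm{POS}(\Gamma)\le\rho(\mathcal D)$, and the load profile of a potential minimizer meeting this bound can be computed in polynomial time.*

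*If all types lie in $J$, the IDP hypothesis is vacuous and the strategy profile itself can be computed in polynomial time.*

**Theorem 4.2.** *Let $\Gamma$ be any polytopal congestion game with cost functions in $\mathcal D\subseteq\mathcal D_d$. Suppose that*
$$\theta:=\sqrt{2^{d+3}d(d+1)\,q/\nu}\ <\ 1-\beta(\mathcal D).$$
*Then*
$$\mathrm{POS}(\Gamma)\le\frac1{1-\beta(\mathcal D)-\theta}.$$
*Moreover, for $\varepsilon\in(0,1)$ one can compute, in time polynomial in the input and $1/\varepsilon$, a profile $s$ with $C(s)\le\mathrm{OPT}/(1-\beta(\mathcal D)-\theta)$ in which no player can gain more than $\varepsilon C(s)/n$ by deviating. If $\Gamma$ is symmetric, no player $i$ can gain more than $\frac{2^d\varepsilon}{1-\varepsilon}C_i(s)$.*

By Proposition 2.1(3), the case $J=\emptyset$ of Theorem 4.1 contains the upper bound of Kleer and Schäfer [20, Theorem 4.1].

### 4.1 Near-minimizers of the relaxed potential

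The proof in [20] decomposes the difference of two load profiles into feasible $\{0,\pm1\}$-steps. Such steps need not exist in our setting. We move along the line segment between the two profiles instead.

**Lemma 4.1.** *Let the cost functions lie in $\mathcal D$, and let $s$ be a profile with $\Phi(s)\le(1+\eta)\Phi^*$. Write $\beta=\beta(\mathcal D)$.*

1. *If $\eta=0$, then $(1-\beta)\,C(s)\le\mathrm{OPT}$.*
2. *If $\mathcal D\subseteq\mathcal D_d$ and $0<2\eta\le d$, then $(1-\beta-\sqrt{2d\eta})\,C(s)\le\mathrm{OPT}$.*

*Proof.* Let $f$ be the load profile of $s$, and let $g$ be that of a social optimum. Put
$$X=\sum_{e:f_e>g_e}(f_e-g_e)c_e(f_e),\qquad Y=\sum_{e:f_e<g_e}\big(g_ec_e(g_e)-f_ec_e(f_e)\big).$$
If $f_e>g_e$, the definition of $\beta$ gives
$$f_ec_e(f_e)\le g_ec_e(g_e)+\beta f_ec_e(f_e)+(f_e-g_e)c_e(f_e).$$
Summing, and including the resources with $f_e\le g_e$, we obtain
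$$C(s)\le\mathrm{OPT}+\beta\,C(s)+X-Y.\tag{4.1}$$

For $\tau\in(0,1]$, the point $f+\tau(g-f)$ lies in $P_N$. Its potential is therefore at least $\Phi^*\ge\Phi(s)-\eta C(s)$. In passing from $f$ to this point, a resource with $f_e<g_e$ increases the potential by at most
$$\tau(g_e-f_e)c_e(g_e)\le\tau\big(g_ec_e(g_e)-f_ec_e(f_e)\big).$$
Hence the decrease on the other resources satisfies
$$\sum_{e:f_e>g_e}(f_e-g_e)\int_0^\tau c_e\big(\lceil f_e-u(f_e-g_e)\rceil\big)\,du\ \le\ \tau Y+\eta\,C(s).\tag{4.2}$$

For (1), take $\tau=1/n$. The integrand equals $c_e(f_e)$ for $u<\tau$, so (4.2) gives $X\le Y$. Now apply (4.1).

For (2), the integrand is at least
$$c_e((1-u)f_e)\ge(1-u)^dc_e(f_e)\ge(1-du)\,c_e(f_e).$$
So (4.2) gives $(1-d\tau/2)X\le Y+\eta C(s)/\tau$. Since $X\le C(s)$, we get
$$X-Y\le\Big(\frac{d\tau}2+\frac\eta\tau\Big)C(s).$$
Take $\tau=\sqrt{2\eta/d}\le1$ and apply (4.1). ∎

### 4.2 Upper bounds on the price of stability

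*Proof (Theorem 4.1).* By the IDP, the point $y^0$ from Theorem 3.1 is a sum of strategies of the players with types outside $J$. So there is a profile with potential $\Phi^*$. It is a potential minimizer, hence an equilibrium, and Lemma 4.1(1) bounds its cost. The computational statements are those of Theorem 3.1. ∎

*Proof (Theorem 4.2).* The assumption $\theta<1$ implies $\nu\ge4q$. Let $s^\circ$ and $\eta$ be as in Corollary 3.1. Then $\theta=\sqrt{2d\eta}$ and $2\eta\le d$. By Lemma 4.1, every profile with potential at most $\Phi(s^\circ)$ satisfies the claimed cost bound. This includes every potential minimizer, which proves the bound on the price of stability.

Starting from $s^\circ$, let players switch to best responses as long as one of them gains more than $\varepsilon C(s)/n$, where $s$ is the current profile. If $\Phi^*=0$, then $\Phi(s^\circ)=0$, so $C(s^\circ)=0$ and nobody moves. Otherwise each switch lowers the potential by more than $\varepsilon\Phi^*/n$. The total decrease is at most $\eta\Phi^*$, so there are at most $\eta n/\varepsilon$ switches. The final profile $s$ has the required properties.

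For symmetric games we use the copying argument of Chien and Sinclair [6]. Some player pays at least $C(s)/n$. By (2.1), she would pay at most $2^dC_i(s)$ after copying the strategy of player $i$. She cannot gain more than $\varepsilon C(s)/n$, so $(1-\varepsilon)C(s)/n\le2^dC_i(s)$. The last statement follows. ∎

### 4.3 Lower bounds on the price of stability

The lower bound instances of [20, Section 4.3] are symmetric games on two parallel links. Either link is an outside option. So Theorem 4.1 is tight for the same classes $\mathcal D$ as the theorem of [20], even when all types lie in $J$.

We next show that box-TDI alone does not suffice.

**Proposition 4.1.** *For every $\varepsilon>0$ there is a three-player game with affine costs and a box-TDI aggregation polytope whose price of stability is at least $10/(7+2\varepsilon)$.*

*Proof.* There are four resources $u,b,v,w$, with costs
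$$c_u(x)=x,\qquad c_b(x)=5/2+\varepsilon,\qquad c_v(x)=c_w(x)=x/2.$$
Player 1 chooses $\{u,v\}$ or $\{b,w\}$. Player 2 chooses $\{u,w\}$ or $\{b,v\}$. Player 3 always uses $\{u\}$.

In the coordinate order $(u,b,v,w)$, the polytope $P_N$ is a parallelogram with edge directions $(1,-1,1,-1)$ and $(1,-1,-1,1)$. Together they span the space given by $x_u+x_b=x_v+x_w=0$, which is the kernel of a TU matrix. A line spanned by a $\pm1$-vector is also such a kernel. By Proposition 2.1(1), $P_N$ is box-TDI.

Consider one of the first two players. If the other one uses $u$, she pays $7/2$ with $u$ and $7/2+\varepsilon$ with $b$. If the other one uses $b$, she pays $3$ with $u$ and $3+\varepsilon$ with $b$. So in the unique equilibrium both use $u$, and the social cost is $10$. If both use $b$, the social cost is $7+2\varepsilon$. ∎

## 5 Applications

To apply Theorem 4.2, it remains to bound the depth.

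**Proposition 5.1.** *A 0/1-polytope $P$ has depth at most*

1. *$\operatorname{rank}(A)$, if $P=\{x\in[0,1]^E:Ax\le b\}$;*
2. *$2r$, if $P$ is the convex hull of the common bases of two matroids of rank $r$;*
3. *$2|V|$, if $P$ is the perfect matching polytope of a multigraph with node set $V$.*

*Proof.* Fix a chain. In each case we attach to its faces integers $\kappa(F)$ that are at most the claimed bound. They satisfy $\kappa(P)\ge\operatorname{ex}(P)$, never decrease along the chain, and increase at every silent step. This suffices.

(1) Let $W(F)$ be the span of the rows of $A$ that are tight on all of $F$, and let $\kappa(F)=\dim W(F)$. The space $\operatorname{lin}(F)$ consists of the vectors supported on $E(F)$ and orthogonal to $W(F)$. The required properties follow.

(2) The polytope $P$ is the intersection of the two base polytopes [24, Corollary 41.12d]. A face of a base polytope is the base polytope of a matroid. Its affine hull is obtained by fixing $x(C)$ to the rank of $C$ for each connected component $C$ of that matroid [13].

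For a face $F$ of $P$, take the smallest faces $G_1,G_2$ of the two base polytopes that contain $F$. A relative interior point of $F$ is relatively interior to both. So $\operatorname{lin}(F)=\operatorname{lin}(G_1)\cap\operatorname{lin}(G_2)$, and the loops of both associated matroids are exactly the coordinates that vanish on $F$.

Let $\kappa(F)\le2r$ be the total number of components of positive rank in these two matroids. Then $\operatorname{lin}(F)$ is defined by the vanishing coordinates and $\kappa(F)$ further equations, so $\operatorname{ex}(F)\le\kappa(F)$. Along the chain, both partitions into components are refined, and each component of positive rank retains a part of positive rank. At a silent step, some partition is strictly refined and no new loop appears. So $\kappa$ increases.

(3) By Edmonds' theorem, $P$ is described by $x\ge0$, the degree equations, and the inequalities $x(\delta(U))\ge1$ for odd sets $U\subseteq V$. Let $\mathcal L$ be any inclusionwise maximal laminar family of odd sets that are tight on $F$. By uncrossing, $\operatorname{lin}(F)$ is defined by the vanishing coordinates and the equations $x(\delta(U))=0$ for $U\in\mathcal L$ [21, Chapter 9].

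Choose these families nested along the chain, and put $\kappa(F)=|\mathcal L|\le2|V|$. Then $\operatorname{ex}(F)\le\kappa(F)$. A silent step creates no new vanishing coordinate, so it must enlarge $\mathcal L$. ∎

### 5.1 Matroid intersection congestion games

Kleer and Schäfer treat those symmetric matroid intersection games for which the IDP is known, namely arborescences and strongly base-orderable matroids. Theorem 4.2 applies to every pair of matroids given by independence oracles. For a symmetric game of rank $r$ with affine costs, it gives
$$\mathrm{POS}(\Gamma)\le\Big(\frac34-8\sqrt{r/n}\Big)^{-1}$$
whenever the expression in parentheses is positive, regardless of the size of the ground set. For $k$ types, each with its own pair of matroids of rank at most $r$, the same bound holds with $kr/\nu$ in place of $r/n$.

### 5.2 Perfect matching congestion games

Suppose that the players choose perfect matchings in a multigraph on $V$, which need not be bipartite. With affine costs, the bound of Section 5.1 holds with $|V|$ in place of $r$. It does not depend on the number of edges.

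### 5.3 Network and submodular flow congestion games

For 0/1 submodular flows in a digraph on $V$, every constraint other than the variable bounds lies in the row space of the node-arc incidence matrix. The depth is thus at most $|V|-1$. This covers directed-cut covers (dijoins), as well as paths in acyclic networks. In particular, Theorem 4.2 applies to acyclic network games with $k$ commodities, with $q\le k(|V|-1)$.

## 6 Concluding remarks

When the dominant of the aggregation polytope is box-TDI, the IDP need not be assumed for players with outside options. For polynomial costs of fixed degree, both hypotheses of [20] can be dropped asymptotically, once every type is large compared with the total depth.

Theorem 4.2 yields only approximate equilibria in polynomial time, and we do not know whether its square-root error term is optimal. It also remains open whether, for symmetric box-TDI games with polynomial costs of fixed degree, the error tends to zero with $n$ independently of the depth.

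## References

1. Arndt, S., Moseley, B., Pruhs, K., Swamy, C., Zlatin, M.: Approximation algorithms for matroid-intersection coloring with applications to Rota's basis conjecture. arXiv:2604.03735 (2026)
2. Aubin, J.-P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. 1 (1976)
3. Bérczi, K., Schwarcz, T.: Complexity of packing common bases in matroids. Math. Program. 188 (2021)
4. Caragiannis, I., Flammini, M., Kaklamanis, C., Kanellopoulos, P., Moscardelli, L.: Tight bounds for selfish and greedy load balancing. Algorithmica 61 (2011)
5. Chervet, P., Grappe, R., Robert, L.-H.: Box-total dual integrality, box-integrality, and equimodular matrices. Math. Program. 188 (2021); see Theorem 1.4 of the preprint arXiv:1804.08977
6. Chien, S., Sinclair, A.: Convergence to approximate Nash equilibria in congestion games. In: Proc. SODA (2007)
7. Christodoulou, G., Gairing, M.: Price of stability in polynomial congestion games. ACM Trans. Econ. Comput. 4 (2016)
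8. Christodoulou, G., Koutsoupias, E.: On the price of anarchy and stability of correlated equilibria of linear congestion games. In: Proc. ESA (2005)
9. Cominetti, R., Scarsini, M., Schröder, M., Stier-Moses, N.: Approximation and convergence of large atomic congestion games. arXiv:2001.02797
10. Correa, J.R., Schulz, A.S., Stier-Moses, N.E.: Selfish routing in capacitated networks. Math. Oper. Res. 29 (2004)
11. Del Pia, A., Ferris, M., Michini, C.: Totally unimodular congestion games. In: Proc. SODA (2017)
12. Fabrikant, A., Papadimitriou, C., Talwar, K.: The complexity of pure Nash equilibria. In: Proc. STOC (2004)
13. Feichtner, E.M., Sturmfels, B.: Matroid polytopes, nested sets and Bergman fans. Port. Math. 62 (2005)
14. Feldman, M., Immorlica, N., Lucier, B., Roughgarden, T., Syrgkanis, V.: The price of anarchy in large games. In: Proc. STOC (2016)
15. Fotakis, D.: Congestion games with linearly independent paths: convergence time and price of anarchy. Theory Comput. Syst. 47 (2010)
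16. Frank, A., Murota, K.: A discrete convex min-max formula for box-TDI polyhedra. arXiv:2007.03507
17. Gerards, A.M.H., Laurent, M.: A characterization of box 1/d-integral binary clutters. J. Combin. Theory Ser. B 65 (1995)
18. Gijswijt, D., Regts, G.: Polyhedra with the integer Carathéodory property. J. Combin. Theory Ser. B 102 (2012)
19. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
20. Kleer, P., Schäfer, G.: Computation and efficiency of potential function minimizers of combinatorial congestion games. Math. Program., doi:10.1007/s10107-020-01546-6
21. Lau, L.C., Ravi, R., Singh, M.: Iterative Methods in Combinatorial Optimization. Cambridge University Press (2011)
22. Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. Int. J. Game Theory 2 (1973)
23. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
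24. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
25. Wu, Z., Möhring, R.H., Ren, C., Xu, D.: A convergence analysis of the price of anarchy in atomic congestion games. arXiv:2007.14769
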